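\documentclass[letterpaper,11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\floatname{algorithm}{Distributed Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Node-Wise Rates for Partitioned Optimization\\ via Asynchronous Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study strongly convex, constrained partitioned problems, in which each agent of a network needs only its own portion of the minimizer. Notarnicola, Carli and Notarstefano analyzed an asynchronous dual decomposition for these problems in terms of the global objective value. We determine the error at each single node, with constants independent of the network size. Let $G_T(i)$ be the expected time that a random walk started at $i$ spends at $i$ during an exponential lifetime of mean $T$. Under a uniform Slater condition and subexponential growth of the graph, the worst-case time-averaged squared error of their algorithm at node $i$ and time $\tau$ has order $1/G_\tau(i)$. We then propose a variant which, given a bound on the optimal multipliers, attains $1/G_{\tau^2}(i)$ at the last iterate, with exponential concentration. On every graph of bounded degree this rate is optimal among zero-respecting methods based on local minimizations, including synchronous ones.
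\end{abstract}

\section{Introduction}
In many large networks the decision variable grows with the number of agents, while each cost and constraint involves only neighboring agents. The Asynchronous Partitioned Dual Decomposition (AsynPDD) of~\cite{ncn} uses this structure to keep the memory and the work per update independent of the number $n$ of agents. The main theorem of~\cite{ncn} states that, with identical exponential timers, the dual objective converges with high probability. In this paper we ask whether the \emph{time} an agent needs to learn its own state is also independent of $n$.

The related literature falls into two groups: global rates for dual and coordinate methods, and locality in network optimization.

The analysis in~\cite{ncn} rests on the coordinate method of~\cite{rt}. Its refinements~\cite{lx,ttr} give an expected dual gap $O(\|\mu^\star\|^2/\tau)$ after $\tau$ updates per agent, where $\mu^\star$ is an optimal multiplier. Accelerated coordinate methods~\cite{fr} give $O(\|\mu^\star\|^2/\tau^2)$, and acceleration under Poisson clocks is developed in~\cite{even}. Other models of asynchrony are treated in~\cite{bag,lsn}. Since $\|\mu^\star\|^2$ is typically of order $n$, these rates bound the squared error of a given agent by $n/\tau$ or $n/\tau^2$.

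Sensitivity of smooth network flow problems is expressed through Green's functions in~\cite{reb}. Exponential decay of sensitivity is proved in~\cite{brown,saz} under uniform conditioning or uniform linear independence of the constraints. These hypotheses need not hold for the nonsmooth costs and convex constraints of~\cite{ncn}. A threshold at dimension two is known for the relaxation of extended gradient systems~\cite{gs,sl}.

The contribution of this paper is threefold. First, we localize the main theorem of~\cite{ncn}, allowing unequal timer rates, and bound the time-averaged squared error of AsynPDD at node $i$ by $C/G_\tau(i)$ (Theorem~\ref{thm:pdd}). Second, we give an asynchronous variant whose last iterate has squared error at most
\[
C\Big(\frac1{G_{\tau^2}(i)}+\frac{\log(1/\rho)}{\tau}\Big)
\]
with probability $1-\rho$, and at most $C/G_{\tau^2}(i)$ in expectation (Theorem~\ref{thm:anch}). Third, we prove matching lower bounds on the expected errors, for every graph and every node (Theorem~\ref{thm:low}). Since $G_T(i)\ge T/n$, the orders $n/\tau$ and $n/\tau^2$ are always recovered. On a path we obtain $\tau^{-1/2}$ and $\tau^{-1}$, however long the path is.

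Several ingredients are borrowed. Our weighted estimates adapt the Caccioppoli and Davies--Gaffney techniques for differential equations to the Lyapunov function of~\cite{lx}. The new algorithm combines a proximal term as in~\cite{ls}, a bounded dual set as in~\cite{no}, and the small primal and large dual steps of~\cite{cp}. The second lower bound inserts the split chain of~\cite{as} into an electrical flow, and uses the zero-respecting model of~\cite{cdhs}.

Section~\ref{sec:setup} gives the set-up and examples. Section~\ref{sec:alg} analyzes the two algorithms, and Section~\ref{sec:low} proves the lower bounds.

\section{Problem Set-up and Motivating Scenarios}\label{sec:setup}
\subsection{Problem Set-up}
Let $\GG$ be a connected undirected graph on $n\ge2$ nodes, with neighbor sets $\nbrs_j$ and degrees $d_j\le\Delta$. Node $j$ has a state $x_j\in\mathbb R^{m_j}$, and we write $x_{[j]}=(x_j,\{x_k\}_{k\in\nbrs_j})$. The problem is
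\begin{equation}\label{eq:prob}
\min_x\ \sum_{j=1}^n f_j(x_{[j]})\qquad\text{subj.\ to}\quad x_{[j]}\in X_j,\quad j=1,\dots,n.
\end{equation}
Its minimizer is $x^\star$ and its value is $f^\star$. We set $y_j^\star=x^\star_{[j]}$. All norms are Euclidean. Fix $\theta\in(0,1]$ and $H\ge1$.

\begin{assumption}\label{as:data}
Each $f_j$ is real valued, strongly convex with parameter $\sigma_j\ge\theta$, and $H$-Lipschitz on $X_j$. Each $X_j$ is convex and compact, with diameter at most $H$. There is $\bar x$ with $\bar x_{[j]}$ in the relative interior of $X_j$ for all $j$.
\end{assumption}

\begin{assumption}\label{as:time}
The timers are independent Poisson processes with rates $\nu_j\in[\theta,1/\theta]$. Computations and messages are instantaneous.
\end{assumption}

Every instance covered by~\cite{ncn} satisfies these two assumptions for some $\theta$ and $H$. The next one is used only where stated.

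\begin{assumption}\label{as:unif}
Each $X_j$ contains the ball of radius $\theta$ about $\bar x_{[j]}$. Each graph ball of radius $m$ has at most $\Gamma(m)$ nodes, for a fixed function $\Gamma$ with $\log\Gamma(m)=o(m)$.
\end{assumption}

Positive constants $c,C$ may change from line to line. They depend only on $\Delta,\theta,H$ and, where these appear, on $\Gamma$ and the multiplier bound $B$. They do not depend on $n$ or on the dimensions $m_j$.

Let $\mathsf L$ be the Laplacian of $\GG$. The random walk that crosses each edge at rate one has kernel $e^{-t\mathsf L}$. For $T\ge1$ define
\[
G_T(i)=\big[(I/T+\mathsf L)^{-1}\big]_{ii}=\int_0^\infty e^{-t/T}\,[e^{-t\mathsf L}]_{ii}\,dt .
\]
For node weights $\phi$ and an edge $e=\{j,k\}$, put $\phi_e=\min\{\phi_j,\phi_k\}$, $\nabla_e=|\phi_j-\phi_k|$ and $\|\nabla\phi\|^2=\sum_e\nabla_e^2$. The Cauchy--Schwarz inequality for the form $I/T+\mathsf L$ gives
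\begin{equation}\label{eq:var}
1/G_T(i)=\min\big\{\|\nabla\phi\|^2+\|\phi\|^2/T:\ \phi_i=1\big\}.
\end{equation}
By truncation, the minimizer takes values in $[0,1]$. Formula~\eqref{eq:var} also shows that $G_T(i)\ge\max\{T/n,1/(\Delta+1)\}$ and that $G_T(i)\le G_{aT}(i)\le aG_T(i)$ for $a\ge1$.

\subsection{Motivating Examples}
\subsubsection{Lines and grids}
On $\{1,\dots,\ell\}^d$ the walk is a product of walks on paths, and its return probability has order $(1+t)^{-d/2}+1/n$. Integration gives the following orders, with the rates shown as $n\to\infty$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $G_T(i)$ & $1/G_\tau(i)$ & $1/G_{\tau^2}(i)$\\ \hline
$d=1$ & $\sqrt T+T/n$ & $\tau^{-1/2}$ & $\tau^{-1}$\\
$d=2$ & $\log(1+T)+T/n$ & $1/\log(1+\tau)$ & $1/\log(1+\tau)$\\
$d\ge3$ & $1+T/n$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}

\subsubsection{Growing networks}
Let $\GG$ range over the finite connected subgraphs, containing $i$, of an infinite connected graph of bounded degree. By~\eqref{eq:var}, $G_T(i)$ is at least its counterpart on the infinite graph. It converges to that counterpart along growing balls, since the two walks can be coupled until they reach the boundary. Hence $1/G_T(i)\to0$ uniformly over the family if and only if the infinite graph is recurrent.

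\section{Partitioned Dual Decomposition with Node-Wise Guarantees}\label{sec:alg}
\subsection{Partitioned Dual Decomposition Set-up}
Node $k$ keeps a copy $y_k$ of $x_{[k]}$. Orient the edges arbitrarily. For $k\in e$, let $A_{ek}y_k$ be the copies, held by $k$, of the two states at the ends of $e$, with sign $+$ at the tail and $-$ at the head. Thus $\|A_{ek}\|\le1$. Given edge multipliers $\mu_e$, set
\[
r_e=(Ay)_e=\sum_{k\in e}A_{ek}y_k,\qquad s_k=(A^\top\mu)_k .
\]
The copies agree exactly when $r=0$. For $e=\{j,k\}$, the $x_j$-component of $s_k$ equals that of $\mu_e$ up to sign, and likewise with $j,k$ exchanged. Therefore
\begin{equation}\label{eq:inj}
\|\mu_e\|\le\|s_j\|+\|s_k\|.
\end{equation}

The dual function is $q(\mu)=\sum_kq_k(s_k)$, where $q_k(s)=\min_{y\in X_k}\{f_k(y)+\ip sy\}$. The gradient of $q_k$ is the minimizer and is $1/\sigma_k$-Lipschitz. By Assumption~\ref{as:data}, strong duality holds and $q$ has a maximizer $\mu^\star$. Each $y_k^\star$ attains $q_k(s_k^\star)$, where $s^\star=A^\top\mu^\star$. We write
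\[
z=y-y^\star,\qquad u=\mu-\mu^\star,\qquad\text{so that } r=Az .
\]

\begin{lemma}
Let $\phi\ge0$. For all edge vectors $\delta$ and node vectors $z$,
\begin{equation}\label{eq:comm}
\Big|\sum_k\phi_k^2\ip{(A^\top\delta)_k}{z_k}-\sum_e\phi_e^2\ip{\delta_e}{(Az)_e}\Big|
\le2\sum_e\nabla_e\|\delta_e\|\sum_{k\in e}\phi_k\|z_k\|.
\end{equation}
If $\delta$ is supported on the edges at $j$, then for any positive numbers $\sigma_k$,
\begin{equation}\label{eq:block}
\sum_k\frac{\phi_k^2}{\sigma_k}\|(A^\top\delta)_k\|^2\le L_j\sum_{e\ni j}(\phi_e+\nabla_e)^2\|\delta_e\|^2,
\qquad L_j:=\frac{d_j}{\sigma_j}+\max_{k\in\nbrs_j}\frac1{\sigma_k}.
\end{equation}
\end{lemma}
\begin{proof}
For $k\in e$ we have $0\le\phi_k^2-\phi_e^2\le2\phi_k\nabla_e$, which gives~\eqref{eq:comm}. For~\eqref{eq:block}, use $\phi_k\|(A^\top\delta)_k\|\le\sum_{e\ni k}(\phi_e+\nabla_e)\|\delta_e\|$. This sum has at most $d_j$ nonzero terms if $k=j$, at most one if $k\in\nbrs_j$, and none otherwise.
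\end{proof}

For a function $V$ of the state of an algorithm, $V^+$ denotes its value after a given timer fires. The generator $\LL V$ is the sum of the increments $V^+-V$, weighted by the timer rates. We use Dynkin's formula $\frac d{dt}\E V=\E(\partial_t+\LL)V$. It applies because the total rate is finite, and either the jumps are bounded and $V$ grows polynomially, or the state space is compact.

\subsection{Asynchronous Partitioned Dual Decomposition (AsynPDD)}
The algorithm of~\cite{ncn} is recalled in the following table. For an edge oriented from $j$ to $k$, our $\mu_e$ is $(\lambda_j^{(j,k)}-\lambda_j^{(k,j)},\lambda_k^{(j,k)}-\lambda_k^{(k,j)})$ in the notation of that paper. Time $\tau$ corresponds to about $\tau\sum_j\nu_j$ of its iterations.

\begin{algorithm}[H]
\caption{AsynPDD}
\textbf{States:} $\mu_e$ and $y_k=\argmin_{y\in X_k}\{f_k(y)+\ip{s_k}y\}$.\\
\textbf{Evolution:} when the timer of $j$ fires, set $\mu_e^+=\mu_e+\alpha_jr_e$ for all $e\ni j$. Then $j$ and its neighbors recompute and broadcast their vectors $y_k$.
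\end{algorithm}

We use step-sizes
\begin{equation}\label{eq:step}
\theta\le\alpha_j\le\min\{1/\theta,\ (2-\theta)/L_j\}.
\end{equation}

\begin{remark}
Our $L_j$ differs from the constant in~\cite{ncn}, which is not a block Lipschitz constant at large degrees. If all costs are $\frac12\|\cdot\|^2$ and the constraints are inactive, the exact constant is $d_j+1$, whereas that formula gives $\sqrt{8d_j}$. For $\Delta\le8$, every choice of step-sizes allowed in~\cite{ncn} satisfies~\eqref{eq:step} for some $\theta$.
\end{remark}

Define the local gaps $D_k=f_k(y_k^\star)+\ip{s_k}{y_k^\star}-q_k(s_k)$. They sum to $f^\star-q(\mu)$. Strong convexity, applied at the minimizers $y_k$ and $y_k^\star$, gives
\begin{equation}\label{eq:gap}
\frac{\sigma_k}2\|z_k\|^2\le D_k\le-\ip{(A^\top u)_k}{z_k}-\frac{\sigma_k}2\|z_k\|^2\le\frac{\|(A^\top u)_k\|^2}{2\sigma_k}.
\end{equation}
We first show that the multipliers cannot build up on any one edge.

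\begin{lemma}\label{lem:mult}
Let Assumptions~\ref{as:data}--\ref{as:unif} and~\eqref{eq:step} hold, with $\mu(0)=0$. For every edge $e$ and $\tau>0$,
\[
\|\mu_e^\star\|\le C,\qquad \frac1\tau\int_0^\tau\E\|\mu_e(t)\|^2dt\le C .
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $\phi_k=\exp(-\epsilon\dist(i,k))$ with $\epsilon\le1/2$. Then $\nabla_e\le2\epsilon\phi_e$, and $\phi_k\le2\phi_e$ for $k\in e$. Comparing $y_k$ with $\bar x_{[k]}-\theta s_k/\|s_k\|$ gives
$\ip{s_k}{y_k-\bar x_{[k]}}\le H^2-\theta\|s_k\|$, which also holds if $s_k=0$. Apply~\eqref{eq:comm} to $\mu$ and the vectors $y_k-\bar x_{[k]}$, and use~\eqref{eq:inj}:
\[
\sum_e\phi_e^2\ip{\mu_e}{r_e}\le H^2\|\phi\|^2-\Big(\frac\theta\Delta-16H\epsilon\Big)\sum_e\phi_e^2\|\mu_e\| .
\]
Take $\epsilon=\theta/(32H\Delta)$. The growth condition gives $\|\phi\|^2\le C$, so
\begin{equation}\label{eq:slater}
\sum_e\phi_e^2\ip{\mu_e}{r_e}\le C-c\sum_e\phi_e^2\|\mu_e\| .
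\end{equation}
At $\mu^\star$ the left side vanishes. Since $i$ is arbitrary, the first claim follows.

Put $a_e=\sum_{k\in e}\nu_k\alpha_k$ and $W=1+\sum_e\phi_e^2\|\mu_e\|^2/(2a_e)$. Since $\|r_e\|\le2H$, inequality~\eqref{eq:slater} gives $\LL W\le C-c\sum_e\phi_e^2\|\mu_e\|$. When $j$ fires, $|W^+-W|\le C\sum_{e\ni j}\phi_e^2(1+\|\mu_e\|)$, so the squared increments sum to at most $CW$. Using $(1+x)^{3/2}\le1+\frac32x+\frac12x^2$ for $x\ge-1$, we get, for each $e\ni i$,
\[
\LL W^{3/2}\le CW^{1/2}-cW^{1/2}\sum_{e'}\phi_{e'}^2\|\mu_{e'}\|\le CW^{1/2}-c\|\mu_e\|^2 .
\]
Let $m=\max_e\tau^{-1}\int_0^\tau\E\|\mu_e\|^2dt$, which is finite, and choose $i$ on a maximizing edge. Integrate, using $W(\tau)\ge W(0)=1$ and Jensen's inequality. This yields $cm\le C\sqrt{1+m}$, and so $m\le C$.
\end{proof}

\begin{theorem}\label{thm:pdd}
Let Assumptions~\ref{as:data} and~\ref{as:time} and~\eqref{eq:step} hold, and let $\tau\ge1$.

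(a) For every $\phi\ge0$ with $\nabla_e\le2\phi_e/\sqrt\tau$ on all edges,
\[
\E\sum_k\phi_k^2D_k(\tau)\le\frac C\tau\sum_e\phi_e^2\|\mu_e(0)-\mu_e^\star\|^2 .
\]

(b) Let also Assumption~\ref{as:unif} hold and $\mu(0)=0$. For every node $i$, the average $\hat y_i(\tau)=\tau^{-1}\int_0^\tau y_i(t)dt$ satisfies
\[
\E\|\hat y_i(\tau)-y_i^\star\|^2\le\frac1\tau\int_0^\tau\E\|y_i(t)-y_i^\star\|^2dt\le\frac C{G_\tau(i)} .
\]
\end{theorem}
\begin{proof}
We derive two drift inequalities for arbitrary $\phi\ge0$ and then choose the weights. With $a_e=\sum_{k\in e}\nu_k\alpha_k$, set
\[
D=\sum_k\phi_k^2D_k,\quad U=\sum_e\frac{\phi_e^2\|u_e\|^2}{2a_e},\quad g=\sum_e\phi_e^2\|r_e\|^2,\quad \zeta_e=\sum_{k\in e}\|z_k\|\ge\|r_e\| .
\]
When $j$ fires, $\mu$ changes by $\delta_e=\alpha_jr_e$, $e\ni j$. Smoothness of $q_k$ gives
\[
D_k^+-D_k\le-\ip{(A^\top\delta)_k}{z_k}+\|(A^\top\delta)_k\|^2/(2\sigma_k).
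\]
Sum with weights $\phi_k^2$ and use~\eqref{eq:comm}, \eqref{eq:block} and $\phi_k\le\phi_e+\nabla_e$:
\[
D^+-D\le\sum_{e\ni j}\Big[-\alpha_j\Big(1-\frac{\alpha_jL_j}2\Big)\phi_e^2\|r_e\|^2+C\phi_e\|r_e\|\nabla_e\zeta_e+C\nabla_e^2\zeta_e^2\Big].
\]
By~\eqref{eq:step} and Young's inequality,
\begin{equation}\label{eq:dD}
\LL D\le-cg+C\sum_e\nabla_e^2\zeta_e^2 .
\end{equation}
Next, $\LL U\le\sum_e\phi_e^2\ip{u_e}{r_e}+Cg$. Apply~\eqref{eq:comm} with $\delta=u$, and then the middle inequality of~\eqref{eq:gap}. By Young's inequality, the terms $-\frac{\sigma_k}2\phi_k^2\|z_k\|^2$ absorb the factors $\phi_k\|z_k\|$ in the error. This leaves
\begin{equation}\label{eq:dU}
\LL U\le-D+Cg+C\sum_e\nabla_e^2\|u_e\|^2 .
\end{equation}
Fix a constant $K\ge1$ such that $K$ times the term $-cg$ in~\eqref{eq:dD} cancels the term $Cg$ in~\eqref{eq:dU}.

For (a), let $V=U+(K+t)D$. Since $\nabla_e^2\le4\phi_e^2/\tau$ and $\sum_e\phi_e^2\zeta_e^2\le CD$, we have $(\partial_t+\LL)V\le CV/\tau$. Hence $\tau\E D(\tau)\le CV(0)$. The last inequality of~\eqref{eq:gap} and $\phi_k\le3\phi_e$ give $V(0)\le CU(0)$.

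For (b), let $\phi$ attain~\eqref{eq:var} with $T=\tau$, and let $V=U+KD$. Since $\zeta_e\le2H$,
\[
\LL V\le-D+C\sum_e\nabla_e^2(1+\|u_e\|^2).
\]
Lemma~\ref{lem:mult} and~\eqref{eq:gap} give $V(0)\le C\|\phi\|^2$. Integrating and using Lemma~\ref{lem:mult} again,
\[
\frac1\tau\int_0^\tau\E D\,dt\le C\big(\|\phi\|^2/\tau+\|\nabla\phi\|^2\big)=C/G_\tau(i).
\]
The claim follows from $D\ge\frac\theta2\|z_i\|^2$ and Jensen's inequality.
\end{proof}

\begin{remark}
With $\phi\equiv1$, part (a) and Markov's inequality give the conclusion of the main theorem of~\cite{ncn}, at the known rate of~\cite{lx}. Under the hypotheses of (b), the choice $\phi_k=\exp(-\dist(i,k)/\sqrt\tau)$ in (a) gives $\E\|y_i(\tau)-y_i^\star\|^2\le C\|\phi\|^2/\tau$. On a path, the rate $\tau^{-1/2}$ therefore holds for the last iterate too.
\end{remark}

\subsection{Anchored AsynPDD}
We now give each node a slowly moving anchor $w_k\in X_k$ with weight $\beta\ge1$, which permits dual steps of order $\beta$. The nodes must know a number $B$ such that $\|\mu_e^\star\|\le B$ for all $e$, for some dual solution $\mu^\star$. Such a number always exists. Under Assumption~\ref{as:unif}, Lemma~\ref{lem:mult} provides one that is independent of $n$. Let $\Pi_B$ be the projection onto the ball of radius $B$ about the origin, and set
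\[
\alpha=\beta/(2\Delta+2),\qquad\eta=\theta^2/2 .
\]

\begin{algorithm}[H]
\caption{Anchored AsynPDD}
\textbf{States:} $\mu_e$, initially $0$; $w_k$, initially any point of $X_k$; and
\[
y_k=\argmin_{y\in X_k}\big\{f_k(y)+\ip{s_k}y+\tfrac\beta2\|y-w_k\|^2\big\}.
\]
\textbf{Evolution:} node $j$ has two independent timers of rate $\nu_j$.\\
When the first fires, set $\mu_e^+=\Pi_B(\mu_e+\alpha r_e)$ for all $e\ni j$.\\
When the second fires, set $w_j^+=w_j+\eta(y_j-w_j)$.\\
A node whose local problem has changed recomputes and broadcasts $y_k$.
\end{algorithm}

\begin{theorem}\label{thm:anch}
Let Assumptions~\ref{as:data} and~\ref{as:time} hold, and let $\max_e\|\mu_e^\star\|\le B$. There are constants $c,C$ and $T_0\ge1$, depending only on $\Delta,\theta,H,B$, such that the following hold for every node $i$.

(a) If $\beta$ is constant, then for all $t\ge C\beta\log(2\beta)$,
\[
\log\E\exp\big(c\beta\|y_i(t)-y_i^\star\|^2\big)\le C\beta/G_{\beta^2}(i).
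\]

(b) If $\beta=2^m$ on consecutive intervals of length $T_02^m$, $m=0,1,\dots$, then for all $\tau\ge1$,
\[
\log\E\exp\big(c\tau\|y_i(\tau)-y_i^\star\|^2\big)\le C\tau/G_{\tau^2}(i).
\]
In particular, $\E\|y_i(\tau)-y_i^\star\|^2\le C/G_{\tau^2}(i)$, and for $0<\rho<1$,
\[
\Pr\Big(\|y_i(\tau)-y_i^\star\|^2\le\frac C{G_{\tau^2}(i)}+\frac{C\log(1/\rho)}\tau\Big)\ge1-\rho .
\]
\end{theorem}
\begin{proof}
The proof has four parts: we build a Lyapunov function, bound its jumps, derive an exponential estimate, and choose the weights. Until the last part, $\beta$ is fixed and $0\le\phi\le1$ is arbitrary.

\emph{(i) Lyapunov function.} Write $b_k=w_k-y_k^\star$ and $h_k=y_k-w_k$, so that $z_k=b_k+h_k$. The anchors stay in $X_k$. Comparing $y_k$ with $w_k$ in the local problem gives
\begin{equation}\label{eq:h}
\beta\|h_k\|\le2(H+\Delta B).
\end{equation}
Let $\Phi_k(s_k,w_k)$ be the value of the local problem, and put $F_k=f_k(y_k^\star)+\ip{s_k}{y_k^\star}-\Phi_k$ and $\nu_e=\sum_{k\in e}\nu_k$. Define
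\[
V=\sum_e\frac{\phi_e^2\|u_e\|^2}{2\alpha\nu_e}+\sum_k\phi_k^2\Big(\frac{\beta\|b_k\|^2}{2\eta\nu_k}+\frac{F_k}\theta\Big),
\qquad N=\sum_k\phi_k^2\big(\|z_k\|^2+\|b_k\|^2\big).
\]
Strong convexity of the local problem gives $F_k\ge\frac\beta2(\|z_k\|^2-\|b_k\|^2)$. Optimality of $y_k^\star$ gives
$F_k\le-\ip{(A^\top u)_k}{z_k}\le C(\beta\|z_k\|^2+1/\beta)$. Since $1/(\eta\nu_k)\ge2/\theta$ and $\|u_e\|\le2B$,
\begin{equation}\label{eq:sand}
\tfrac12\beta N\le V\le C\big(\beta N+\|\phi\|^2/\beta\big).
\end{equation}

\emph{(ii) Jumps.} Consider a dual step at $j$ with increments $\delta_e$, so that $\|\delta_e\|\le2B$. The projection inequality, tested at $\mu_e$ and at $\mu_e^\star$, gives
\[
\|\delta_e\|^2\le\alpha\ip{\delta_e}{r_e},\qquad \|u_e+\delta_e\|^2-\|u_e\|^2\le2\alpha\ip{u_e+\delta_e}{r_e}.
\]
Put $p_j=\sum_{e\ni j}\phi_e^2\ip{\delta_e}{r_e}$ and $\chi_e=\nabla_e^2+\nabla_e\sum_{k\in e}\phi_k\|z_k\|$. Since $\nu_e\ge2\theta$, the first sum in $V$ increases by at most
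$\sum_{e\ni j}\phi_e^2\ip{u_e}{r_e}/\nu_e+p_j/(2\theta)$.
The gradient of $\Phi_k$ in $s_k$ is $y_k$ and is $1/\beta$-Lipschitz. By~\eqref{eq:comm}, and by~\eqref{eq:block} with $\beta$ in place of each $\sigma_k$,
\[
\sum_k\phi_k^2(F_k^+-F_k)\le-p_j+\frac{\Delta+1}\beta\sum_{e\ni j}\phi_e^2\|\delta_e\|^2+C\sum_{e\ni j}\chi_e\le-\frac{p_j}2+C\sum_{e\ni j}\chi_e .
\]
The terms in $p_j$ cancel in $V$, and we obtain
\[
V^+-V\le Y_j:=\sum_{e\ni j}\Big(\frac{\phi_e^2\ip{u_e}{r_e}}{\nu_e}+C\chi_e\Big).
\]

Now consider an anchor step at $j$. The function $\Phi_j$ is convex in $w_j$ with gradient $-\beta h_j$, so $F_j^+-F_j\le\beta\eta\|h_j\|^2$. Also,
$\|b_j^+\|^2-\|b_j\|^2=2\eta\big(\ip{z_j}{h_j}-(1-\eta/2)\|h_j\|^2\big)$. Since $\eta\le1/2$ and $\eta\nu_j/\theta\le1/2$,
\[
V^+-V\le Y_j':=\frac{\beta\phi_j^2}{\nu_j}\Big(\ip{z_j}{h_j}-\frac14\|h_j\|^2\Big).
\]

\emph{(iii) Exponential estimate.} The vectors $-s_k-\beta h_k$ and $-s_k^\star$ are subgradients of $f_k$ plus the indicator of $X_k$, at $y_k$ and $y_k^\star$ respectively. Thus
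$\ip{(A^\top u)_k+\beta h_k}{z_k}\le-\theta\|z_k\|^2$. By~\eqref{eq:comm} with $\delta=u$, Young's inequality and $b_k=z_k-h_k$,
\[
\sum_j\nu_j(Y_j+Y_j')\le-\sum_k\phi_k^2\Big(\theta\|z_k\|^2+\frac\beta4\|h_k\|^2\Big)+C\sum_e\chi_e\le-cN+C\|\nabla\phi\|^2 .
\]
By $\phi\le1$ and~\eqref{eq:h},
\[
|Y_j|\le C\sum_{e\ni j}\Big(\nabla_e+\sum_{k\in e}\phi_k\|z_k\|\Big),\qquad |Y_j'|\le C\phi_j(\|z_j\|+\|b_j\|).
\]
These quantities are bounded by a constant, and their squares sum to at most $C(N+\|\nabla\phi\|^2)$. Set $M_\beta=\|\nabla\phi\|^2+\|\phi\|^2/\beta^2$. Using $e^x-1\le x+x^2$ for $x\le1$, and then~\eqref{eq:sand}, we find constants $\kappa_0,c_0>0$ such that
\[
\LL e^{\kappa V}\le\kappa e^{\kappa V}\big(-c_0V/\beta+CM_\beta\big),\qquad0<\kappa\le\kappa_0 .
\]
On an interval $[t_0,t_1]$, take $\kappa(t)=\kappa e^{-c_0(t_1-t)/\beta}$. Then $(\partial_t+\LL)e^{\kappa(t)V}\le C\kappa(t)M_\beta e^{\kappa(t)V}$, and Gronwall's inequality gives
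\begin{equation}\label{eq:exp}
\log\E e^{\kappa V(t_1)}\le\log\E\exp\big(\kappa e^{-c_0(t_1-t_0)/\beta}V(t_0)\big)+C\beta M_\beta .
\end{equation}

\emph{(iv) Choice of weights.} For (a), inequality~\eqref{eq:sand} gives $V(0)\le C\beta\|\phi\|^2$. Once $e^{-c_0t/\beta}\le\beta^{-2}$, the right side of~\eqref{eq:exp} on $[0,t]$ is at most $C\beta M_\beta$. Let $\phi$ attain~\eqref{eq:var} with $T=\beta^2$, and use $V\ge\frac\beta2\|z_i\|^2$.

For (b), keep the same $\phi$ on all intervals. A switch from $\beta/2$ to $\beta$ leaves $b$ unchanged. By~\eqref{eq:h} and~\eqref{eq:sand}, there is a constant $C_1\ge1$ with
\[
V_{\rm after}\le C_1V_{\rm before}+C\|\phi\|^2/\beta .
\]
This also holds at time zero with $V_{\rm before}=0$. Choose $T_0\ge1$ with $C_1e^{-c_0T_0}\le1/4$. Let $l_m$ be the value of $\log\E e^{\kappa_0V}$ at the end of interval $m$, and let $l_{-1}=0$. By~\eqref{eq:exp} and Jensen's inequality,
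\[
l_m\le\tfrac14l_{m-1}+C\big(2^m\|\nabla\phi\|^2+2^{-m}\|\phi\|^2\big),\qquad\text{so}\qquad l_m\le C2^mM_{2^m}.
\]
If $\tau\ge1$ lies in interval $m$, then $\tau/(2T_0)\le2^m\le2\tau$. Applying~\eqref{eq:exp} within that interval, with $\kappa=\kappa_0/C_1$, gives
\[
\log\E e^{\kappa V(\tau)}\le l_{m-1}+C2^mM_{2^m}\le C\tau M_\tau .
\]
Let $\phi$ attain~\eqref{eq:var} with $T=\tau^2$, and use $V(\tau)\ge c\tau\|z_i(\tau)\|^2$. The last two claims follow from the inequalities of Jensen and Markov.
\end{proof}

\begin{remark}
Part (a) needs no common clock. Part (b) uses one only to double $\beta$. Neither part restricts the growth of $\GG$, and the weights $\phi$ appear only in the proof, so one run serves all nodes. On a path, a union bound shows that all agents have squared error at most $\varepsilon\le1$ at time $C\log(n/\rho)/\varepsilon$, with probability at least $1-\rho$.
\end{remark}

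\section{Worst-Case Instances}\label{sec:low}
In this section we show that both rates are sharp. A \emph{zero-respecting method with $R$ rounds} works as follows. In each round, each node $j$ computes any number of points
\[
\argmin_{y\in X_j}\big\{f_j(y)+\ip sy+\tfrac\beta2\|y\|^2\big\},\qquad\beta\ge0 .
\]
A coordinate of $x$ is \emph{discovered} once some copy of it is nonzero in one of these points. Each $s$ must be supported on coordinates discovered in earlier rounds, and the output must be supported on discovered coordinates. Communication is unrestricted.

\begin{theorem}\label{thm:low}
There is $H=H(\Delta)$ such that the following hold for every $\GG$ and every node $i$. Each instance below satisfies Assumption~\ref{as:data} with $\sigma_j=1$, the ball condition on $X_j$ in Assumption~\ref{as:unif}, and $\max_e\|\mu_e^\star\|\le2H$.

(a) For every $\tau\ge1$ there is an instance on which AsynPDD, under Assumption~\ref{as:time} and~\eqref{eq:step} and with $\mu(0)=0$, satisfies
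\[
\Pr\big(\|y_i(\tau)-y_i^\star\|^2\ge c/G_\tau(i)\big)\ge3/4 .
\]
The same holds for $\hat y_i(\tau)$.

(b) For every integer $R\ge1$ there is an instance on which every zero-respecting method with $R$ rounds estimates $x_i^\star$ with squared error at least $c/G_{R^2}(i)$.
\end{theorem}
\begin{proof}
We construct one family of instances, locate its minimizer, and then specialize it twice.

\emph{Construction.} Fix $T\ge1$, an integer $1\le J\le\sqrt T$, and a constant $0<\epsilon\le1/(\Delta+1)$. Let $\psi$ be column $i$ of $(I/T+\mathsf L)^{-1}$, so that $G_T(i)=\|\nabla\psi\|^2+\|\psi\|^2/T$. Put $\gamma=(\epsilon/G_T(i))^{1/2}\le1$.

The state $x_j$ consists of a scalar $\xi_e$ for each edge with tail $j$, and a vector $v_j\in\mathbb R^J$. The state $x_i$ has one more scalar $\omega$. Let $\operatorname{div}\xi(j)$ be the net outflow at $j$, and set
\[
S_j=\gamma\omega\mathbf 1_{\{j=i\}}-\operatorname{div}\xi(j),\qquad\text{so that}\quad\sum_jS_j=\gamma\omega .
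\]
Choose a neighbor $\pi(k)$ of each node $k$. With $1\le l\le J$ and $v_{k,J+1}=0$, define
\[
P_j=\Big|S_j-\frac{v_{j,1}}{\sqrt J}\Big|+\big\|(v_{j,l}-v_{j,l+1})_{l\text{ odd}}\big\|+\sum_{k:\pi(k)=j}\big\|(v_{k,l}-v_{k,l+1})_{l\text{ even}}\big\| .
\]
This is a convex function of $x_{[j]}$, with Lipschitz constant bounded in terms of $\Delta$. By Cauchy--Schwarz, the odd and even norms of $v_k$ sum to at least $|v_{k,1}|/\sqrt J$. Hence
\begin{equation}\label{eq:pen}
\sum_jP_j\ge\sum_j|S_j|\ge\gamma|\omega| .
\end{equation}
Define a point $x^\circ$ by
\[
\omega^\circ=\frac\gamma{2(\Delta+1)},\qquad \xi^\circ_{(j,k)}=\gamma\omega^\circ(\psi_j-\psi_k),\qquad v^\circ_{j,l}=\sqrt J\,S_j^\circ .
\]
Here $S_j^\circ=\gamma\omega^\circ\psi_j/T$ is the value of $S_j$ at $(\omega^\circ,\xi^\circ)$. Since $J^2\le T$,
\begin{equation}\label{eq:small}
\|\xi^\circ\|^2+\|v^\circ\|^2\le\|\xi^\circ\|^2+T\sum_j(S_j^\circ)^2=\epsilon(\omega^\circ)^2 .
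\end{equation}
Let $y_j^\circ=x^\circ_{[j]}$, let $f_j(y)=\frac12\|y-y_j^\circ\|^2+P_j(y)$, and let $X_j$ be the unit ball about $y_j^\circ$. We take $\bar x=x^\circ$.

\emph{The minimizer.} Each coordinate has between $2$ and $\Delta+1$ copies. Since $(\omega^\circ)^2\le\epsilon/(4\Delta+4)$, the point $0$ is feasible. Comparing with it and using~\eqref{eq:pen} and~\eqref{eq:small},
\[
\frac{d_i+1}2(\omega^\star-\omega^\circ)^2+\gamma|\omega^\star|\le f^\star\le\frac{d_i+1+(\Delta+1)\epsilon}2(\omega^\circ)^2 .
\]
Expanding the square and using $\gamma-(d_i+1)\omega^\circ\ge(\Delta+1)\omega^\circ$ gives $|\omega^\star|\le\epsilon\omega^\circ/2$. Therefore
\begin{equation}\label{eq:far}
|\omega^\star-\omega^\circ|\ge\frac{\omega^\circ}2,\qquad(\omega^\circ)^2=\frac{\epsilon}{4(\Delta+1)^2G_T(i)} .
\end{equation}
Moreover $\|x^\star-x^\circ\|^2\le f^\star<1$, so no constraint is active. Thus $\|s_j^\star\|\le H$, and~\eqref{eq:inj} gives $\|\mu_e^\star\|\le2H$.

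\emph{Part (a).} Take $T=\tau$ and $J=1$. Starting from $y_j^\circ$, we can make $P_j$ vanish within $X_j$ by changing $v_{j,1}$ and one incident flow, each by $|S_j^\circ|$. Hence $\|y_j(0)-y_j^\circ\|^2\le2(S_j^\circ)^2$. By~\eqref{eq:small} and $Ay^\circ=0$,
\[
\|y(0)-y^\circ\|^2+\|r(0)\|^2\le C\epsilon(\omega^\circ)^2/\tau .
\]
Let $Q=q(0)+\ip{r(0)}\mu-q(\mu)$. This is the Lagrangian at $(y(0),\mu)$ minus its minimum, so $Q\ge\frac12\|y-y(0)\|^2$. Inequality~\eqref{eq:dD} with $\phi\equiv1$ reads $\LL q\ge c\|r\|^2$. Therefore
\[
\LL Q\le\sum_ea_e\ip{r_e(0)}{r_e}-c\|r\|^2\le C\|r(0)\|^2 .
\]
Since $Q$ starts at zero, $\E\|y(t)-y^\circ\|^2\le C\epsilon(\omega^\circ)^2$ for $t\le\tau$, with $C$ independent of $\epsilon$. The same bound holds for the time average. Choose $\epsilon$ so that $C\epsilon\le1/64$. Then each of $y_i(\tau)$ and $\hat y_i(\tau)$ lies within $\omega^\circ/4$ of $y_i^\circ$ with probability at least $3/4$, and~\eqref{eq:far} proves (a).

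\emph{Part (b).} Take $\epsilon=1/(\Delta+1)$, $J=R+2$ and $T=J^2$, and translate $x^\circ$ to the origin. All scalar expressions inside the norms and absolute values in $P_j$ remain homogeneous, except those with $l=J$. Let $\mathcal Z_m$ be the set of coordinates $v_{k,l}$ with $l>J-m$.

Suppose that $1\le m\le J-2$ and that node $j$ minimizes with $s$ supported on $\mathcal Z_m$. In the minimizer, keep the coordinates in $\mathcal Z_m$, and keep $v_{k,J-m}$ whenever $v_{k,J-m}-v_{k,J-m+1}$ occurs in $P_j$. Set all other coordinates to zero. The function $P_j$ contains at most one parity of each chain, and no $v_{k,1}$ is kept. Hence each scalar expression in $P_j$ is either unchanged or becomes zero. Feasibility and the linear term are preserved, and the quadratic term does not increase. By uniqueness, the minimizer is supported on $\mathcal Z_{m+1}$.

By induction, only coordinates in $\mathcal Z_{R+1}$ are discovered in $R$ rounds. The estimate of $\omega$, in the original coordinates, is thus $\omega^\circ$. The claim follows from~\eqref{eq:far} and $G_{(R+2)^2}(i)\le9G_{R^2}(i)$.
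\end{proof}

\begin{remark}
Started from $w=0$, Anchored AsynPDD is zero-respecting, and time is comparable with rounds. Indeed, successive firings in a dependency chain ending at $y_i(\tau)$ occur at nodes within distance two. The expected number of such chains of length $m$ is at most $(C\tau)^m/m!$. With probability at least $1-e^{-\tau}$, the minimizations that determine $y_i(\tau)$ therefore fit into $O(\tau)$ rounds. In this sense the expected error in Theorem~\ref{thm:anch}(b) is optimal. The instances of part (b) have local dimension of order $R$, so this optimality concerns bounds that are uniform in the dimensions $m_j$.
\end{remark}

\section{Conclusions}
In this paper we have refined the global convergence guarantee for asynchronous partitioned dual decomposition into sharp rates at each node. The original algorithm has worst-case time-averaged squared error of order $1/G_\tau(i)$. An anchored variant attains $1/G_{\tau^2}(i)$ at the last iterate, and no zero-respecting method does better in the worst case. For the methods and problem classes considered, the time an agent needs to reach any prescribed accuracy is bounded independently of the network size exactly when the underlying infinite graph is recurrent.

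\end{document}
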